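\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\uu}{\underline{u}}
\newcommand{\uc}{\underline{c}}
\newcommand{\ua}{\underline{a}}
\newcommand{\ud}{\underline{\delta}}
\newcommand{\uone}{\underline{1}}
\newcommand{\uX}{\underline{X}}
\newcommand{\uY}{\underline{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\da}{\partial_{\underline{a}}}

\begin{document}

\title{Dividends at a linear barrier for a two-dimensional risk process:\\ short proofs and two corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two insurance companies share the claims of a compound Poisson portfolio and pay dividends while their reserves lie on or above a line. Czarna and Palmowski gave a boundary value problem for the moments of the discounted dividends and, for exponential claims and reflection at the line, a series for the mean. We give short proofs of both results, each with a necessary correction. The boundary value problem holds under reflection, for every claim density. Under strict refraction its condition on the line fails, and we supply a replacement. The series, whenever its coefficients are defined, equals the mean of the dividends paid until the ruin of the \emph{first} company. Below the line it strictly exceeds the mean until the ruin of \emph{either} company, which it was stated to represent, and we bound the difference. The proofs rest on one integral equation and on a parameter in which the exponents of the series come from a geometric progression.
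\end{abstract}

\section{Introduction}\label{sec:intro}

A basic object of collective risk theory is the aggregate claim process $S(t)=\sum_{i=1}^{N_t}U_i$. Here $N$ is a Poisson process with rate $\lambda$, and the $U_i$ are positive i.i.d.\ claims with density $f$, independent of $N$. When two companies take equal shares of each loss, their reserves are
\[
\uX(t)=\uu+\uc\,t-S(t)\uone,\qquad \uone=(1,1),\qquad c_1>c_2>\lambda\Ex U_1 .
\]
Ruin in this model was studied by Avram et al.\ \cite{APP}. Czarna and Palmowski \cite{CP} added dividends in the sense of De Finetti \cite{Fin}, and Azcue et al.\ \cite{AMP} later optimized over all strategies. Our subject is the barrier strategy of \cite{CP}. Its one-dimensional relative, a barrier growing linearly in time, was treated by Gerber \cite{Ger} and Albrecher et al.\ \cite{AHT}.

Fix $a,b,q>0$ and dividend rates $\ud=(\delta_1,\delta_2)$ with $\delta_2>0$ and $\kappa:=\delta_1-c_1>0$. Put $\delta_0=\delta_1+\delta_2$ and
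\[
\cB=\{\uu\in\mathbb{R}^2: au_1+u_2\ge b\},\qquad \cB_0=\{\uu\in\mathbb{R}^2: au_1+u_2=b\}.
\]
The controlled process solves
\begin{equation}\label{Y}
\uY(t)=\uX(t)-\ud\int_0^t\ind_{\cB}(\uY(s))\,ds .
\end{equation}
We assume throughout that
\begin{equation}\label{exist}
c_2-\delta_2\ge a\kappa .
\end{equation}
Nothing is lost by this. Otherwise, between claims, $aY_1+Y_2$ increases outside $\cB$ and decreases in $\cB$. A path reaching $\cB_0$ could then neither leave it nor stay on it, so \eqref{Y} would have no solution. Equality in \eqref{exist} is called \emph{reflection}: the process slides along $\cB_0$ in the direction $\ua=(-1,a)$. Strict inequality is called \emph{strict refraction}.

Let $\sigma_i=\inf\{t>0:Y_i(t)<0\}$ and $\sigma=\min(\sigma_1,\sigma_2)$. We study
\[
V_n(\uu)=\Ex_{\uu}\Bigl(\delta_0\int_0^{\sigma}e^{-qt}\ind_{\cB}(\uY(t))\,dt\Bigr)^{n},\qquad
W(\uu)=\Ex_{\uu}\,\delta_0\int_0^{\sigma_1}e^{-qt}\ind_{\cB}(\uY(t))\,dt ,
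\]
with $V_0=1$. Theorem 1 of \cite{CP} characterizes $V_n$ by a boundary value problem when $f$ is bounded. Theorem 2 of \cite{CP} represents $V_1(\uu)$, for $u_1<u_2$, by a series when the claims are exponential and $\ud=\uc-\ua$. Neither statement is true exactly as printed, and we prove the following.
\begin{itemize}
\item The first theorem holds in full under reflection, even for unbounded $f$ (Theorem \ref{thm1}). Under strict refraction its condition on $\cB_0$ is false (Proposition \ref{refr}), and Theorem \ref{thm1}(iii) replaces it.
\item The series of the second theorem, whenever its coefficients are defined, equals $W$ (Theorem \ref{thm2}). It strictly exceeds $V_1$ at every point of the quadrant below the barrier (Proposition \ref{gap}).
\end{itemize}

Two observations shorten the proofs. First, every $V_n$ is the value of the same linear problem, with reward $n\delta_0V_{n-1}$. Conditioning on the first claim then yields the equation, uniqueness and smoothness, with no Laplace transform and no analysis of the position at ruin. Second, the exponents in the series lie on a hyperbola, and in a suitable parameter their recursion is multiplication by a constant. This replaces the discriminant inequalities and limit computations of \cite[Lemmas 3.1 and 3.2]{CP}.

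The series itself is due to \cite{CP}, and so is the idea of shifting paths parallel to the barrier. Uniqueness by contraction is used in \cite{Ger,CP}. The first-jump operator and its iterates are standard for piecewise deterministic processes (see \cite{Dav,KLST}, and \cite{DGM} for differentiation jump by jump). The recursion for the moments is a case of Kac's formula \cite{FP}. The cancellation in the series is that of \cite{Ger} and of the compensation method of Adan et al.\ \cite{AWZ}. Parametrizing a kernel curve so that its two involutions become elementary is a known device for walks in a quadrant \cite{FIM}. Petit \cite{Pet} combines it with compensation for a degenerate Brownian motion, where the curve is a parabola. No result of these works is assumed below.

Section \ref{sec:barrier} treats the moments and Section \ref{sec:series} the series. Section \ref{sec:corr} shows that the two corrections cannot be avoided; the proofs of the theorems do not depend on it. Section \ref{sec:concl} concludes.

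\section{Moments under barrier control}\label{sec:barrier}

Consider the quadrant, the triangle and the wedge
\[
Q=[0,\infty)^2,\qquad \Delta=\{\uu\in Q: au_1+u_2\le b\},\qquad \Delta_1=\{\uu: u_1\ge0,\ au_1+u_2\le b\}.
\]
Let $G=Q$; under reflection we also allow $G=\Delta$ and $G=\Delta_1$. The exit time $\sigma_G$ of $\uY$ from $G$ is $\sigma$ in the first two cases and $\sigma_1$ in the third. Until the first claim, $\uY$ follows the flow
\[
\varphi_t(\uu)=\uu+\uc\,t-\ud\,(t-T(\uu))^+,\qquad T(\uu)=\frac{(b-au_1-u_2)^+}{ac_1+c_2}.
\]
The flow is in $\cB$ from time $T(\uu)$ on, and it leaves $G$ through the vertical axis at time
\[
\zeta(\uu)=(u_1+\delta_1T(\uu))/\kappa\ \ge\ T(\uu).
\]
Thus $\zeta$ vanishes exactly at the points $(0,z)$ with $z\ge b$.

For a function $g$ on $G$, let $\|g\|$ be its supremum norm, let $\partial_\varphi g(\uu)$ be the right derivative of $t\mapsto g(\varphi_t(\uu))$ at $0$, and put
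\[
Kg(\uu)=\int_0^{\ell(\uu)}g(\uu-v\uone)f(v)\,dv,\qquad
\ell(\uu)=\begin{cases}\min(u_1,u_2),& G=Q\text{ or }\Delta,\\ u_1,& G=\Delta_1.\end{cases}
\]
By dominated convergence, $K$ preserves bounded continuous functions. We write $g\in C^1(G)$ if $g$ is continuous on $G$ and its gradient extends continuously from the interior to $G$.

\begin{lem}\label{first}
Let $p>0$ and $r=\lambda+p$, and let $h$ be bounded and continuous on $G$. Define
\begin{gather*}
J(\uu)=\Ex_{\uu}\int_0^{\sigma_G}e^{-pt}(h\ind_{\cB})(\uY(t))\,dt,\\
Hh(\uu)=\int_{T(\uu)}^{\zeta(\uu)}e^{-rt}h(\varphi_t(\uu))\,dt,\qquad
Rg(\uu)=\lambda\int_0^{\zeta(\uu)}e^{-rt}Kg(\varphi_t(\uu))\,dt .
\end{gather*}
\begin{itemize}
\item[(i)] We have $J=Hh+RJ=\sum_{k\ge0}R^kHh$.
\item[(ii)] A bounded continuous function $g$ equals $J$ if and only if
\begin{equation}\label{flow}
\partial_\varphi g-rg+\lambda Kg+h\ind_{\cB}=0\ \text{ on }\{\zeta>0\},\qquad g=0\ \text{ on }\{\zeta=0\}.
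\end{equation}
\item[(iii)] Under reflection, with $G=\Delta$ or $\Delta_1$, a bounded $g\in C^1(G)$ equals $J$ if and only if
\begin{equation}\label{bvp}
\uc\cdot\nabla g-rg+\lambda Kg=0\ \text{ on }G\setminus\cB_0,\qquad
\ud\cdot\nabla g=h\ \text{ on }G\cap\cB_0,\qquad g(0,b)=0 .
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
Conditioning on the time and size of the first claim gives $J=Hh+RJ$. Since $\|Rg\|\le(\lambda/r)\|g\|$, the equation $g=Hh+Rg$ has exactly one bounded measurable solution, namely $\sum_kR^kHh$. This proves (i).

Written along a trajectory of the flow, the equation $g=Hh+Rg$ reads
\[
e^{-rs}g(\varphi_s(\uu))=\int_s^{\zeta(\uu)}e^{-rt}(h\ind_{\cB}+\lambda Kg)(\varphi_t(\uu))\,dt,\qquad 0\le s\le\zeta(\uu).
\]
For continuous $g$ both sides are continuous in $s$, and the integrand is right-continuous. So the two sides agree if and only if they have the same right derivatives and the same value at $s=\zeta(\uu)$. This is (ii).

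In (iii), $\partial_\varphi g=(\uc-\ud\ind_{\cB})\cdot\nabla g$. Off $\cB_0$ the equations in \eqref{flow} and \eqref{bvp} therefore coincide. The first equation of \eqref{bvp} extends to $\cB_0$ by continuity, and subtracting it from \eqref{flow} there leaves $\ud\cdot\nabla g=h$.
\end{proof}

\begin{Thm}\label{thm1}
Assume \eqref{exist}, let $f$ be any claim density and let $n\ge1$.
\begin{itemize}
\item[(i)] The function $V_n$ belongs to $C^1(\Delta)$, and on $\Delta$ it satisfies
\begin{equation}\label{pide}
\uc\cdot\nabla V_n(\uu)-(\lambda+nq)V_n(\uu)+\lambda\int_0^{\min(u_1,u_2)}V_n(\uu-v\uone)f(v)\,dv=0 .
\end{equation}
Moreover, $V_n(0,b)=0$, and $V_n(\uu)\to0$ as $b\to\infty$ for each fixed $\uu$.
\item[(ii)] Under reflection,
\begin{equation}\label{bc}
\ud\cdot\nabla V_n=n\delta_0V_{n-1}\quad\text{on }\Delta\cap\cB_0,
\end{equation}
and $V_n$ is the only solution of \eqref{pide}--\eqref{bc} in $C^1(\Delta)$ that vanishes at $(0,b)$.
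\item[(iii)] Under reflection or strict refraction, $V_n$ is the only bounded continuous solution of \eqref{flow} on $Q$ with $r=\lambda+nq$ and $h=n\delta_0V_{n-1}$.
\end{itemize}
\end{Thm}

\begin{proof}
\textbf{Step 1: reduction to Lemma \ref{first}.}
For $t\le\sigma$ let $Z_t=\delta_0\int_t^\sigma e^{-qs}\ind_{\cB}(\uY(s))\,ds$. By the chain rule,
\[
Z_0^n=n\delta_0\int_0^\sigma e^{-qt}\ind_{\cB}(\uY(t))Z_t^{n-1}\,dt .
\]
On $\{t<\sigma\}$, the conditional mean of $Z_t^{n-1}$ given the past up to time $t$ is $e^{-(n-1)qt}V_{n-1}(\uY(t))$. Hence $V_n$ is the function $J$ for $p=nq$ and $h=n\delta_0V_{n-1}$.

\medskip\noindent
\textbf{Step 2: the derivative parallel to the barrier.}
Take $G=Q$. Let $\cC$ consist of the bounded continuous functions $g$ whose derivative $\da g$ in the direction $\ua$ exists inside $Q$ and has a bounded continuous extension to $Q$. We claim that $h\in\cC$ implies $J\in\cC$.

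A shift along $\ua$ does not change $T$, so
\[
\varphi_t(\uu+\varepsilon\ua)=\varphi_t(\uu)+\varepsilon\ua,\qquad \zeta(\uu+\varepsilon\ua)=\zeta(\uu)-\varepsilon/\kappa .
\]
Leibniz's rule gives $Hh\in\cC$. Now let $g\in\cC$. By Fubini's theorem,
\[
Rg(\uu)=\lambda\int_0^\infty I_v(\uu)f(v)\,dv,\qquad
I_v(\uu)=\int_{[t_-,t_+]}e^{-rt}g(\varphi_t(\uu)-v\uone)\,dt .
\]
Here $[t_-,t_+]$ is the possibly empty set of $t\ge0$ with $\varphi_t(\uu)-v\uone\in Q$, that is,
\[
t_-=\max\Bigl\{0,\ \frac{v-u_1}{c_1},\ \frac{v-u_2}{c_2},\ \frac{v-u_2-\delta_2T(\uu)}{c_2-\delta_2}\Bigr\},\qquad
t_+=\zeta(\uu)-\frac v\kappa .
\]
Each of these five expressions is continuous in $\uu$ and has a constant derivative along $\ua$. So $I_v$ is continuous, and it is piecewise $C^1$ on lines parallel to $\ua$. Leibniz's rule produces an integral of $\da g$ and two endpoint terms, whence
\[
|\da I_v|\le r^{-1}\|\da g\|+C\|g\|,
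\]
with $C$ independent of $g$, $v$ and $\uu$. The difference quotients along $\ua$ obey the same bound.

As functions of $v$, the five expressions have different slopes. For a given $\uu$ they are therefore distinct for all but finitely many $v$, and for such $v$ the derivative $\da I_v$ is continuous near $\uu$. Dominated convergence gives $Rg\in\cC$ and $\|\da Rg\|\le\theta\|\da g\|+\lambda C\|g\|$, where $\theta=\lambda/r<1$. Together with $\|Rg\|\le\theta\|g\|$, this yields
\[
\|\da R^kg\|\le\theta^k\|\da g\|+\lambda Ck\theta^{k-1}\|g\| .
\]
Thus $J=\sum_kR^kHh$ may be differentiated termwise, which proves the claim.

\medskip\noindent
\textbf{Step 3: conclusion.}
Since $V_0=1\in\cC$, Steps 1 and 2 give $V_n\in\cC$ for all $n$. Lemma \ref{first}(ii) now proves (iii). In particular, below the barrier the right derivative of $V_n$ along $\uc$ equals $(\lambda+nq)V_n-\lambda KV_n$, which is continuous on $\Delta$. So $V_n$ has continuous derivatives in the two independent directions $\uc$ and $\ua$. Hence $V_n\in C^1(\Delta)$ and \eqref{pide} holds. Next, $V_n(0,b)=0$ because $\zeta(0,b)=0$. No dividends are paid before $T(\uu)$, so $V_n(\uu)\le(\delta_0e^{-qT(\uu)}/q)^n\to0$ as $b\to\infty$. Finally, (ii) is Lemma \ref{first}(iii) with $G=\Delta$.
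\end{proof}

\section{The series for exponential claims and reflection}\label{sec:series}

In this section $f(v)=\alpha e^{-\alpha v}$, $a<c_2$ and $\ud=\uc-\ua=(c_1+1,c_2-a)$. We first recall the exponents of \cite{CP}. Their quadratic can be written as
\[
P(x,y)=(\alpha+x+y)(c_1x+c_2y-\lambda-q)+\lambda\alpha .
\]
Let $m=a$ or $m=a':=-\delta_2/\delta_1$, and define:
\begin{itemize}
\item $\gamma_{2,0}$ as the positive root $y$ of $P(my,y)=0$;
\item $\gamma_{1,k}>\gamma_{3,k}$ as the roots $x$ of $P(x,\gamma_{2,k})=0$;
\item $\gamma_{2,k+1}$ as the larger root $y$ of $P(ay+\gamma_{3,k}-a\gamma_{2,k},\,y)=0$.
\end{itemize}
When the two choices of $m$ must be distinguished, quantities built from $a'$ carry a prime.

We use $s=\alpha+x+y$ as a parameter on the hyperbola $P=0$. The point with parameter $s>0$ is
\[
y(s)=\frac{c_1(s-\alpha)+\lambda\alpha/s-\lambda-q}{c_1-c_2},\qquad x(s)=s-\alpha-y(s),
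\]
and we put
\[
\eta(s)=ay(s)-x(s)=\frac{(ac_1+c_2)s+(1+a)\lambda\alpha/s}{c_1-c_2}+\text{const}.
\]
Exchanging the terms in $s$ and $1/s$ gives the two identities on which this section rests:
\begin{equation}\label{sym}
y(\hat s)=y(s),\qquad \eta(\hat s)=\eta(\rho s),\qquad\text{where}\quad
\hat s=\frac{\lambda\alpha}{c_1s},\quad \rho=\frac{ac_1+c_1}{ac_1+c_2}>1 .
\end{equation}

\begin{lem}\label{geom}
For both values of $m$ the exponents are well defined. With $s_k=\rho^k(\alpha+(1+m)\gamma_{2,0})$ they are
\[
\gamma_{1,k}=x(s_k),\qquad \gamma_{2,k}=y(s_k)=y(\hat s_k),\qquad \gamma_{3,k}=x(\hat s_k).
\]
Moreover, $\hat s_k<\alpha<s_k$, $\ 0<\gamma_{2,0}<\gamma_{2,1}<\cdots$ and $\ 0\le\eta(s_0)<\eta(s_1)<\cdots$.
\end{lem}

\begin{proof}
The quadratic $P(my,y)$ has constant term $-\alpha q$ and leading coefficient $(1+m)(mc_1+c_2)$. Both factors are positive; for $m=a'$ they equal $(\delta_1-\delta_2)/\delta_1$ and $(ac_1+c_2)/\delta_1$. So there is exactly one positive root, and $(m\gamma_{2,0},\gamma_{2,0})$ is the point with parameter $s_0>\alpha$. Since $\alpha c_1>\lambda$, the function $y$ is strictly increasing on $[\alpha,\infty)$, and $\hat s<\alpha$ there.

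Suppose that $\gamma_{2,k}=y(s_k)$. By \eqref{sym}, the roots of $P(\cdot,\gamma_{2,k})$ are $x(s_k)>x(\hat s_k)$. By \eqref{sym} again, the line $ay-x=\eta(\hat s_k)$ meets the hyperbola at the parameters $\hat s_k$ and $s_{k+1}$. The second point has the larger ordinate, so $\gamma_{2,k+1}=y(s_{k+1})$. Finally, $\eta(s_0)=(a-m)\gamma_{2,0}\ge0$ and $\eta(s_{k+1})-\eta(s_k)=s_k-\hat s_k>0$.
\end{proof}

Put $\beta(s)=\delta_1x(s)+\delta_2y(s)$, and note that
\[
\frac{\hat s_k}{s_k}=\frac{\gamma_{3,k}+\gamma_{2,k}+\alpha}{\gamma_{1,k}+\gamma_{2,k}+\alpha}.
\]
In this notation the coefficients of \cite{CP} are
\begin{equation}\label{D}
D_0=\frac{\delta_0e^{-\gamma_{2,0}b}}{\beta(s_0)},\qquad D_0'=1,\qquad
D_{k+1}=\frac{\hat s_k}{s_k}\,\frac{\beta(\hat s_k)}{\beta(s_{k+1})}\,e^{(\gamma_{2,k}-\gamma_{2,k+1})b}D_k ,
\end{equation}
with the same recursion for $D_k'$. The equation $\beta(s)=0$ means $x(s)=a'y(s)$, and for $y(s)>0$ this happens only at $s=s_0'$. So $D_0$ and all $D_k'$ are always defined, and all $D_k$ are defined exactly when
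\begin{equation}\label{nonres}
s_0'\ne\rho^ks_0\qquad\text{for all }k\ge1 .
\end{equation}
This condition is implicit in \cite{CP}, since without it \eqref{D} divides by zero. Set
\[
\Psi(\uu)=\sum_{k=0}^\infty D_k\Bigl(e^{\gamma_{1,k}u_1}-\frac{\gamma_{3,k}+\gamma_{2,k}+\alpha}{\gamma_{1,k}+\gamma_{2,k}+\alpha}\,e^{\gamma_{3,k}u_1}\Bigr)e^{\gamma_{2,k}u_2},
\]
and let $\widetilde\Psi$ be the same series formed from the primed quantities.

\begin{Thm}\label{thm2}
Let the claims be exponential, let $\ud=\uc-\ua$ with $a<c_2$, and assume \eqref{nonres}. Then both series converge uniformly on $\Delta_1$, we have $\widetilde\Psi(0,b)\ne0$, and
\begin{equation}\label{main}
W(\uu)=\Psi(\uu)-\frac{\Psi(0,b)}{\widetilde\Psi(0,b)}\,\widetilde\Psi(\uu),\qquad \uu\in\Delta_1 .
\end{equation}
\end{Thm}

The right-hand side of \eqref{main} is exactly the expression in \cite[Theorem 2]{CP}.

\begin{proof}
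We check \eqref{bvp} for $G=\Delta_1$, $p=q$ and $h=\delta_0$. Put $d_k=D_ke^{\gamma_{2,k}b}$ and
\[
e_s(\uu)=e^{x(s)u_1+y(s)(u_2-b)}=e^{-\eta(s)u_1-y(s)(b-au_1-u_2)} .
\]
Each of the two series then has the form
\begin{equation}\label{form}
\sum_{k\ge0}d_k\Bigl(e_{s_k}-\frac{\hat s_k}{s_k}\,e_{\hat s_k}\Bigr).
\end{equation}

\noindent
\textbf{Step 1: convergence.}
By Lemma \ref{geom} and \eqref{sym}, $e_{s_k}$ and $e_{\hat s_k}$ are at most $1$ on $\Delta_1$. The values of $x$, $y$ and $\beta$ at $s_k$ and $\hat s_k$ are $O(\rho^k)$, and $\beta(s)/s\to-(ac_1+c_2)/(c_1-c_2)\ne0$ as $s\to\infty$. Since $\hat s_k/s_k=O(\rho^{-2k})$, recursion \eqref{D} gives $d_{k+1}=O(\rho^{-2k})\,d_k$. Hence $\sum_k\rho^k|d_k|<\infty$. So \eqref{form} and its termwise gradient converge uniformly, and the sum is a bounded function in $C^1(\Delta_1)$.

\medskip\noindent
\textbf{Step 2: the equation.}
We have $Ke_s=(\alpha/s)(1-e^{-su_1})e_s$ and $c_1x(s)+c_2y(s)=\lambda+q-\lambda\alpha/s$. Therefore
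\[
\uc\cdot\nabla e_s-(\lambda+q)e_s+\lambda Ke_s=-\frac{\lambda\alpha}{s}\,e^{-\alpha u_1+y(s)(u_2-u_1-b)} .
\]
As $y(\hat s)=y(s)$, the right-hand sides cancel in each term of \eqref{form}. Both series thus solve the first equation of \eqref{bvp}.

\medskip\noindent
\textbf{Step 3: the barrier.}
On $\cB_0$ we have $\ud\cdot\nabla e_s=\beta(s)e^{-\eta(s)u_1}$. By \eqref{sym} and \eqref{D}, applying $\ud\cdot\nabla$ to the $k$th term of \eqref{form} gives $A_k-A_{k+1}$, where
\[
A_k=d_k\beta(s_k)e^{-\eta(s_k)u_1}\longrightarrow0 .
\]
The sum telescopes to $A_0$. For $\Psi$ this is $\delta_0$, because $\eta(s_0)=0$. For $\widetilde\Psi$ it is $0$, because $\beta(s_0')=0$.

\medskip\noindent
\textbf{Step 4: the corner.}
If $\widetilde\Psi(0,b)$ were zero, Lemma \ref{first}(iii) with $h=0$ would give $\widetilde\Psi\equiv0$. But the $\gamma'_{2,k}$ increase strictly, so by dominated convergence
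\[
\lim_{z\to-\infty}e^{-\gamma_{2,0}'z}\,\widetilde\Psi(0,z)=1-\hat s_0'/s_0'>0 .
\]
Hence the right-hand side of \eqref{main} is defined. It vanishes at $(0,b)$, so it satisfies all of \eqref{bvp} and equals $W$.
\end{proof}

\section{Joint ruin and strict refraction}\label{sec:corr}

The series \eqref{main} solves \eqref{pide} with $n=1$ where $u_1\le u_2$, and this is the region in which it is verified in \cite{CP}. Uniqueness, however, requires the equation on all of $\Delta$. Since $c_1>c_2$, the process can drift across the diagonal, and the second company can then be ruined first.

\begin{prop}\label{gap}
Let the claims be exponential and let $\ud=\uc-\ua$ with $a<c_2$. For every $\uu\in\Delta\setminus\cB_0$,
\begin{equation}\label{diff}
V_1(\uu)=W(\uu)-\Ex_{\uu}\bigl[e^{-q\sigma}W(\uY(\sigma));\ \sigma<\sigma_1\bigr]
\end{equation}
and
\[
0<W(\uu)-V_1(\uu)\le\frac{\delta_0}{q}\exp\Bigl\{-\frac{q\,(u_2-u_1)^+}{c_1-c_2}\Bigr\}.
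\]
\end{prop}

\begin{proof}
Identity \eqref{diff} is the strong Markov property at $\sigma$. On $\{\sigma<\sigma_1\}$ we have $Y_2(\sigma)<0\le Y_1(\sigma)$. The difference $Y_2-Y_1$ is continuous and decreases at rate at most $c_1-c_2$, so $\sigma\ge(u_2-u_1)^+/(c_1-c_2)$ on this event. As $W\le\delta_0/q$, the upper bound follows.

On $\Delta_1\setminus\{(0,b)\}$ we have $T<\zeta$, and hence $W>0$. It remains to show that $\Prob_{\uu}(\sigma<\sigma_1)>0$. Choose $\varepsilon>0$ with $\uu+\varepsilon\uone\notin\cB$, and take $t_0>(u_2+\varepsilon)/(c_1-c_2)$. The event
\[
0\le c_1t-S(t)\le\varepsilon\qquad\text{for all }t\le t_0
\]
has positive probability. Indeed, it occurs if, for finitely many $j=1,2,\dots$ reaching beyond $t_0$, the $j$th claim has size close to $\varepsilon/3$ and arrives close to time $(j+1)\varepsilon/(3c_1)$. On this event the barrier is not reached by time $t_0$, and
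\[
Y_1(t)\ge0,\qquad Y_2(t)\le u_2+\varepsilon-(c_1-c_2)t\qquad(t\le t_0).
\]
Therefore $\sigma<t_0\le\sigma_1$.
\end{proof}

\begin{prop}\label{refr}
Under strict refraction, for every claim density, condition \eqref{bc} with $n=1$ fails at all points of $\Delta\cap\cB_0$ close to $(0,b)$.
\end{prop}

\begin{proof}
Equation \eqref{pide} at the corner gives $\uc\cdot\nabla V_1(0,b)=0$. Along the flow started at $(z,b-az)$ we have $KV_1\le\|V_1\|\,\Prob(U_1\le z)$. So Lemma \ref{first}(i) gives $V_1(z,b-az)=\delta_0z/\kappa+o(z)$ as $z\downarrow0$, that is, $\ua\cdot\nabla V_1(0,b)=-\delta_0/\kappa$. Solving these two linear equations, we find
\[
\nabla V_1(0,b)=\frac{\delta_0\,(c_2,-c_1)}{\kappa(ac_1+c_2)},\qquad
\ud\cdot\nabla V_1(0,b)=\delta_0\,\frac{\kappa c_2+c_1(c_2-\delta_2)}{\kappa c_2+c_1a\kappa}>\delta_0 .
\]
The claim follows because $V_1\in C^1(\Delta)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

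The first-claim equation characterizes all moments of the discounted dividends for any claim density, and under reflection it gives the boundary value problem of \cite{CP}. For exponential claims and reflection, the two symmetries \eqref{sym} account for the exponents of the series, its convergence and its boundary values.

Under \eqref{nonres}, that series is the exact mean when payments stop at the ruin of the first company. When they stop at the ruin of either company, it is an upper bound whose error is at most exponentially small in $u_2-u_1$. For this second problem we have the expansion of Lemma \ref{first}(i) and the identity \eqref{diff}, but no closed form. We have not revisited the numerical examples or the impulse control model of \cite{CP}.

\end{document}
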